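\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sat}{\operatorname{sat}}
\newenvironment{proofof}[1]{\par\smallskip\noindent\textbf{Proof of #1.}\ }{\hfill$\square$\par\medskip}

\title{Global stabilizability conditions for recurrent neural networks\\ whose input reaches every neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives necessary and sufficient conditions for the global state-feedback stabilization of discrete-time recurrent neural networks in which an unconstrained input reaches every neuron through the linear part of the model. For odd sigmoids and no biases, the origin is globally exponentially stabilizable if and only if the linearizations at the origin and at infinity are each stabilizable. The controller is smooth and time-periodic, and near the origin it equals any prescribed stabilizing gain. For echo state networks in this class, regional exponential stabilizability therefore implies global stabilizability, whatever the recurrent weights. The same holds with integral action, where global stability is asymptotic. For echo state networks with biases, smooth sigmoids, generic weights and at least two inputs, we also determine which equilibria can be made globally asymptotically and locally exponentially stable by a smooth time-invariant controller with bounded state.
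\end{abstract}

\section{Introduction}\label{sec:intro}

Recurrent neural networks (RNNs), and echo state networks (ESNs) among them, are widely used as plant models in data-based control. Once a network has been fitted to data, a controller must be designed for it, preferably one that works from every initial state.

Most design methods turn sector or slope bounds on the sigmoids into linear matrix inequalities (LMIs). Global conditions of this kind are given by \citet{damico} and, for contracting networks with low-gain integral control, by \citet{gokhale}. \citet{labella} observed that their global LMI requires a single gain to stabilize two different linear systems with a common quadratic Lyapunov function. In particular, it fails as soon as an integrator is placed around an ESN. They introduced regional conditions that certify an ellipsoid, one of which is feasible exactly when the linearized closed loop is stable. \citet{ravasio} extend this approach and enlarge the region by predictive control. These results leave open whether the restriction to a region comes from the network or from the design method.

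The available structural results do not answer this question. A controllable linear system stays controllable under a bounded nonlinear perturbation \citep{lukes}, but the linear part of an ESN is zero. Global stabilizability is characterized for linear systems with saturated inputs \citep{yang}, where no state passes through a sigmoid. Continuous-time networks $\dot x=\sigma(Wx+Bu)$ are generically controllable \citep{sontagsussmann,sontagqiao}, while the corresponding discrete-time result gives only forward accessibility \citep{albertini}. Finally, global stability of $x^+=\sat(Wx)$ is undecidable \citep{blondel}, so no algorithm decides global stabilizability for all RNNs.

We show that exact answers exist when the input is unconstrained and reaches every neuron through the linear part of the model. For an ESN, this means that the input matrix has no zero row. The state is assumed available for feedback. The results are the following.
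\begin{enumerate}
\item For odd sigmoids and no biases, the origin of the model class of \citet{labella} is globally exponentially stabilizable if and only if the two linear systems mentioned above are \emph{separately} stabilizable (Theorem~\ref{th:main}). No bound on the weights is needed, and every locally stabilizing gain extends to a smooth time-periodic global controller.
\item An ESN of this class with an output integrator can be made globally asymptotically and locally exponentially stable if and only if its linearization is stabilizable (Theorem~\ref{th:int}, Corollary~\ref{cor:esn}). Without the integrator, an ESN with $n$ neurons and a controllable linearization can be steered from any state to the origin in $2n+1$ steps (Corollary~\ref{cor:null}).
\item For ESNs with biases, smooth sigmoids that need not be odd, and almost all weights, the global stabilization results extend to the stabilizable equilibria on one distinguished component of the equilibrium manifold. With at least two inputs, these are exactly the equilibria that a smooth time-invariant controller with bounded state can make globally asymptotically and locally exponentially stable (Theorem~\ref{th:ti}).
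\end{enumerate}

It is known that large inputs make a network forget its initial state \citep{manjunath,ceni}. The difficulty is that they leave it in saturation, far from the target. Our main step uses the Borsuk--Ulam theorem to find a large input that also returns the network to the origin, together with a continuous path of returning inputs that joins it to the zero input. The antipodal argument is in the spirit of \citet{hobby}. Loops based at the equilibrium and time-periodic feedback come from the return method of \citet{coron}, and the joining of local and global controllers was studied by \citet{prieur}. The third result draws on quasi-static deformation \citep{corontrelat}, reference governors \citep{garone} and degree obstructions to stability \citep{krasnoselskii}.

Section~\ref{sec:problem} describes the model and the necessary conditions. Section~\ref{sec:reset} constructs the returning inputs in two ways, and Section~\ref{sec:design} turns them into controllers. Section~\ref{sec:examples} shows the role of the assumptions through examples, and Section~\ref{sec:concl} concludes.

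\medskip\noindent\textit{Notation:} $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. A matrix is Schur if its eigenvalues lie in the open unit disc, and $(F,G)$ is stabilizable if $F+GK$ is Schur for some $K$. A norm $|\cdot|$ is adapted to a Schur matrix $A$ if $|Ax|\le\mu|x|$ for some $\mu\in(0,1)$ and all $x$. A word is a finite input sequence. Smooth means $C^\infty$. We write $\sat(y)=\max(-1,\min(y,1))$, componentwise. GAS and LES stand for globally asymptotically stable and locally exponentially stable. The letter $c$ denotes positive constants that may change from line to line.

\section{Problem statement}\label{sec:problem}

\subsection{Plant model}

We study the model class of \citet{labella},
\begin{equation}\label{eq:plant}
x^+=f(x,u)=A_\circ x+B_uu+B_\sigma\,\sigma(C_\circ x+D_uu),\qquad z_{\rm m}=C_{\rm m}x,
\end{equation}
with state $x\in\R^n$, unconstrained input $u\in\R^m$, and $\sigma(y)=[\sigma_1(y_1)\cdots\sigma_\nu(y_\nu)]^\top$.

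\begin{assumption}\label{as:sig}
Each $\sigma_i$ is nondecreasing, bounded, globally Lipschitz and differentiable at $0$, with $\sigma_i(0)=0$.
\end{assumption}

The functions $\sat(y)$, $\tanh(y)$ and $y/(1+|y|)$ satisfy Assumption~\ref{as:sig} and are odd. Two linear systems are attached to \eqref{eq:plant}. With $\Delta=\operatorname{diag}(\sigma_i'(0))$, the linearization at the origin is the pair
\[
F=A_\circ+B_\sigma\Delta C_\circ,\qquad G=B_u+B_\sigma\Delta D_u .
\]
Since $\sigma$ is bounded, the linearization at infinity is $(A_\circ,B_u)$.

\begin{assumption}\label{as:reach}
No row of $H(\zeta)=C_\circ(\zeta I-A_\circ)^{-1}B_u+D_u$ is identically zero.
\end{assumption}

This is what it means for the input to reach every neuron. A single input can do so for any number of neurons. The main special case is the ESN
\begin{equation}\label{eq:esn}
x^+=\sigma(Wx+Bu),
\end{equation}
where $W$ includes any output feedback weights. Here $(A_\circ,B_u)=(0,0)$ is stabilizable, and Assumption~\ref{as:reach} says that $B$ has no zero row.

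Continuous static feedback cannot always stabilize \eqref{eq:plant} globally (Section~\ref{sec:examples}). We therefore allow the controller a clock and one stored sample of the state. A \emph{smooth periodic law} is
\begin{equation}\label{eq:law}
u_t=k_j(x_{t-j},x_t),\qquad j=t\bmod N,
\end{equation}
where $k_0,\dots,k_{N-1}$ are smooth and $k_j(0,0)=0$. It \emph{globally exponentially stabilizes} the origin if there are $c$ and $\lambda\in(0,1)$ such that all closed-loop solutions satisfy
\begin{equation}\label{eq:exp}
\|x_t\|+\|u_t\|\le c\lambda^t\|x_0\|,\qquad t\ge0 .
\end{equation}

\subsection{Necessary conditions}

The next lemma applies to every kind of controller.

\begin{lemma}\label{lm:nec}
Let Assumption~\ref{as:sig} hold, and fix $c$ and $\lambda\in(0,1)$. If every sufficiently small $x_0$ admits an input satisfying \eqref{eq:exp}, then $(F,G)$ is stabilizable. If every sufficiently large $x_0$ does, then $(A_\circ,B_u)$ is stabilizable.
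\end{lemma}

\begin{proofof}{Lemma \ref{lm:nec}}
Fix $v\ne0$ and take $x_0=\rho v$. The sequences $(x_t,u_t)/\rho$ are bounded by $c\lambda^t\|v\|$. A diagonal argument gives a subsequence, with $\rho\to0$ in the first case and $\rho\to\infty$ in the second, that converges for every $t$. The limit starts at $v$ and tends to zero. It solves $x^+=Fx+Gu$ in the first case and $x^+=A_\circ x+B_uu$ in the second. A linear system all of whose states can be driven asymptotically to zero is stabilizable.
\end{proofof}

\section{Global reset analysis}\label{sec:reset}

\subsection{Words that erase the initial state}

Fix $K_\infty$ such that $\bar A=A_\circ+B_uK_\infty$ is Schur. For an ESN, take $K_\infty=0$. With $u=K_\infty x+w$ and $\bar C=C_\circ+D_uK_\infty$, the plant becomes
\begin{equation}\label{eq:pre}
x^+=\bar Ax+B_uw+B_\sigma\sigma(y),\qquad y=\bar Cx+D_uw .
\end{equation}
Let $\Phi(x,w)$ be the state of \eqref{eq:pre} reached from $x$ at the end of the word $w$.

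\begin{definition}\label{def:reset}
The origin is \emph{resettable} if, for every $\varepsilon>0$, there is a continuous path $\tau\mapsto w^\tau$, $\tau\in[0,1]$, of words of a common length such that $w^0=0$ and
\begin{subequations}\label{eq:reset}
\begin{align}
\|\Phi(0,w^\tau)\|&<\varepsilon &&\text{for all }\tau\in[0,1],\label{eq:reset1}\\
\|\Phi(x,w^1)\|&\le\varepsilon(1+\|x\|)&&\text{for all }x\in\R^n.\label{eq:reset2}
\end{align}
\end{subequations}
\end{definition}

Condition \eqref{eq:reset2} brings distant states towards the origin. Condition \eqref{eq:reset1} will let the controller switch this word on gradually. Since \eqref{eq:reset1} is an open condition, the path can be taken smooth. The first step is to find a subspace in which \emph{every} large word erases the initial state.

\begin{lemma}\label{lm:forget}
Let Assumptions~\ref{as:sig} and~\ref{as:reach} hold and let $\bar A$ be Schur. For every $\varepsilon>0$ there are a length $N$, a subspace $\mathcal V\subset(\R^m)^N$ of dimension $n+1$, and $M>0$ such that
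\[
\|\Phi(x,w)-\Phi(0,w)\|\le\varepsilon(1+\|x\|)
\]
for all $x\in\R^n$ and all $w\in\mathcal V$ with $\|w\|\ge M$.
\end{lemma}

\begin{proofof}{Lemma \ref{lm:forget}}
As $\varepsilon$ is arbitrary, it suffices to prove the bound in a norm $|\cdot|$ adapted to $\bar A$, with factor $\mu$. Let $L\ge1$ be a Lipschitz constant of \eqref{eq:pre} with respect to $x$ in this norm, valid for all $w$. Put $q=n(\nu+1)$ and choose $N>q$ with $L^q\mu^{N-q}\le\varepsilon/2$. Let $d_t$ be the distance at time $t$ between the solutions from $x$ and from $0$ under the same word.

Since $\sigma$ is bounded, $d_N\le\mu^N|x|+c_0$, with $c_0$ independent of $x$ and $w$. This proves the claim for $|x|\ge R:=2c_0/\varepsilon$. Assume from now on that $|x|\le R$.

Along both solutions, $y_{i,t}$ differs from the linear functional
\[
\ell_{i,t}(w)=\Big(D_uw_t+\sum_{s<t}\bar C\bar A^{t-1-s}B_uw_s\Big)_i
\]
by at most a constant independent of $w$. The transfer matrix defining these functionals is
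\[
H(\zeta)\big(I-K_\infty(\zeta I-A_\circ)^{-1}B_u\big)^{-1}.
\]
It has no zero row, by Assumption~\ref{as:reach}. By the Cayley--Hamilton theorem, the first nonzero Markov parameter of row $i$ has some index $r_i\le n$. For $t\ge n$, the functional $\ell_{i,t}$ thus depends nontrivially on $w_{t-r_i}$ and on no later entry. Hence, for each fixed $i$, the functionals $\ell_{i,t}$ with $n\le t<N$ are linearly independent.

For each $i$ and each choice of times $n\le t_0<\dots<t_n<N$, the determinant of the matrix with rows $\ell_{i,t_j}E$ is therefore a nonzero polynomial in $E\in\R^{mN\times(n+1)}$. Choose $E$ at which none of these finitely many polynomials vanishes, and let $\mathcal V$ be its range. Each function $\max_j|\ell_{i,t_j}(w)|$ is then a norm on $\mathcal V$. So there is $\beta>0$ such that all of them are at least $\beta\|w\|$ on $\mathcal V$.

Given $w\in\mathcal V$, call a time $t<N$ good if $|\ell_{i,t}(w)|\ge\beta\|w\|$ for all $i$. Each neuron violates this inequality at no more than $n$ of the times $t\ge n$. Hence at most $n+n\nu=q$ times are not good.

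Each $\sigma_i$ has finite limits at $\pm\infty$. Put $\eta=\varepsilon(1-\mu)/L^q$. If $M$ is large enough and $\|w\|\ge M$, then at a good time the two values of $B_\sigma\sigma(y_t)$ differ by at most $\eta$, so $d_{t+1}\le\mu d_t+\eta$. At the other times, $d_{t+1}\le Ld_t$. Therefore
\[
d_N\le L^q\Big(\mu^{N-q}|x|+\frac{\eta}{1-\mu}\Big)\le\varepsilon(1+|x|).
\]
\end{proofof}

\subsection{Reset via symmetry}\label{sec:sym}

We use the Borsuk--Ulam theorem in the following form \citep[Section~4]{deimling}: if $\Omega\subset\R^{n+1}$ is open, bounded and symmetric, and contains $0$, then every continuous odd map $\partial\Omega\to\R^n$ has a zero.

\begin{proposition}\label{pr:odd}
Let Assumptions~\ref{as:sig} and~\ref{as:reach} hold, let $\sigma$ be odd, and let $\bar A$ be Schur. Then the origin is resettable.
\end{proposition}

\begin{proofof}{Proposition \ref{pr:odd}}
Take $\mathcal V$ and $M$ from Lemma~\ref{lm:forget}, applied with $\varepsilon/2$. The map $w\mapsto\Phi(0,w)$ from $\mathcal V$ to $\R^n$ is continuous and odd. Let $\Omega$ be the connected component containing $0$ of the open set
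\[
\{w\in\mathcal V:\|\Phi(0,w)\|<\varepsilon/2\}.
\]
Then $\Omega$ is open, symmetric and path connected, and $\|\Phi(0,w)\|=\varepsilon/2$ on $\partial\Omega$. If $\Omega$ were bounded, the Borsuk--Ulam theorem would give a zero on $\partial\Omega$, a contradiction.

Hence $\Omega$ contains a path from $0$ to a word $w^1$ with $\|w^1\|\ge M$. This path satisfies \eqref{eq:reset1}. Lemma~\ref{lm:forget} and the triangle inequality give \eqref{eq:reset2}.
\end{proofof}

For ESNs one large input value erases the state, and short words suffice.

\begin{corollary}\label{cor:null}
Consider \eqref{eq:esn} under Assumption~\ref{as:sig}, with $\sigma$ odd, $W$ arbitrary and no zero row in $B$. For every bounded set of states and every $\varepsilon>0$, a single word of length $n+1$ takes the whole set to within $\varepsilon$ of the origin. If $(F,G)$ is controllable, every state can be steered exactly to the origin in $2n+1$ steps.
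\end{corollary}

\begin{proofof}{Corollary \ref{cor:null}}
Choose $e\in\R^m$ such that $Be$ has no zero entry, and consider words $w=(v_0e,\dots,v_ne)$ with $v\in\R^{n+1}$. For each $M>0$, the Borsuk--Ulam theorem gives such a word with $\max_t|v_t|=M$ and $\Phi(0,w)=0$. Just after a step with $|v_t|=M$, the distance between the solutions from $x$ and from $0$ tends to zero as $M\to\infty$, uniformly for bounded $x$. The remaining steps, at most $n$, multiply it by a factor bounded independently of $M$. This proves the first claim.

Now let the controllability matrix $\mathcal C=[F^{n-1}G\ \cdots\ G]$ have a right inverse $\mathcal C^\dagger$. Then
\[
\Phi(x,\mathcal C^\dagger v)=F^nx+v+o(\|x\|+\|v\|).
\]
For all small $x$, the map $v\mapsto v-\Phi(x,\mathcal C^\dagger v)$ sends a fixed small closed ball into itself. By Brouwer's theorem it has a fixed point, so $x$ can be steered to $0$ in $n$ steps. Combining this with the first claim proves the second.
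\end{proofof}

\subsection{Reset via continuation of equilibria}\label{sec:cont}

Biases and nonzero setpoints destroy the symmetry used above. To treat them, consider
\begin{equation}\label{eq:bias}
x^+=f(x,u)=\sigma(Wx+Bu+b)
\end{equation}
under the following assumption, which covers $\tanh$ and the logistic function.

\begin{assumption}\label{as:smooth}
Each $\sigma_i$ is smooth and bounded, $\sigma_i'>0$, and $\sigma_i'(y)\to0$ as $|y|\to\infty$.
\end{assumption}

Let $\mathcal X$ be the closure of the range of $\sigma$, a compact box, and let
\[
\M=\{(x,u):x=f(x,u)\}
\]
be the set of equilibria. The linearization at $(x,u)\in\M$ is $(D(y)W,D(y)B)$, where $y=Wx+Bu+b$ and $D(y)=\operatorname{diag}(\sigma_i'(y_i))$. We call an equilibrium stabilizable or controllable if this pair is. Translating an equilibrium to the origin turns \eqref{eq:bias} into an ESN \eqref{eq:esn} that satisfies Assumption~\ref{as:sig}. The earlier definitions apply to any equilibrium through this translation.

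Call the weights $(W,B,b)$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $B$ has no zero row;
\item[(R2)] no equilibrium has an uncontrollable eigenvalue on the unit circle;
\item[(R3)] all but countably many equilibria are controllable.
\end{enumerate}

\begin{lemma}\label{lm:generic}
Under Assumption~\ref{as:smooth}, Lebesgue almost all weights are regular.
\end{lemma}

\begin{proofof}{Lemma \ref{lm:generic}}
Property (R1) is clear. A pair $(\hat F,\hat G)\in\R^d$, $d=n^2+nm$, has the uncontrollable eigenvalue $\zeta$ if $\psi^\top[\hat F\ \hat G]=[\zeta\psi^\top\ 0]$ for some $\psi\ne0$. For real $\zeta$, these are $n+m$ independent affine constraints on the pair, while $\zeta$ and the line through $\psi$ carry $n$ parameters. For nonreal $\zeta$, the real and imaginary parts of $\psi$ are independent, and both counts double. Requiring $|\zeta|=1$ removes one parameter.

The uncontrollable pairs thus form a semialgebraic set of dimension at most $d-m$. Those with an uncontrollable eigenvalue on the unit circle form one of dimension at most $d-m-1$. Each set is a finite union of smooth manifolds.

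Weights together with one of their equilibria are parametrized bijectively by $(y,u,\hat F,\hat G)$, through $x=\sigma(y)$ and the smooth map
\[
W=D(y)^{-1}\hat F,\qquad B=D(y)^{-1}\hat G,\qquad b=y-W\sigma(y)-Bu
\]
into the weight space $\R^{n+d}$. The parameters violating (R2) lie in finitely many manifolds of dimension less than $n+d$, so their image has measure zero. The uncontrollable parameters lie in finitely many manifolds of dimension at most $n+d$. By Sard's theorem, almost every weight has a discrete, hence countable, preimage in each of them. This gives (R3).
\end{proofof}

Recall that a proper smooth map from a $k$-dimensional manifold to $\R^k$ has a degree modulo two. It is the parity of the number of preimages of any regular value, and it is invariant under proper homotopies \citep{outerelo}.

\begin{lemma}\label{lm:principal}
Let Assumption~\ref{as:smooth} hold and let the weights be regular. Then $\M$ is a smooth manifold of dimension $m$. The projection $(x,u)\mapsto u$ is proper, and it has odd degree on exactly one connected component $\M_0$. This component contains an equilibrium for every $u\in\R^m$. It also contains a point $(x^*,u^*)$ such that
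\begin{equation}\label{eq:contr}
\|\partial_xf(x,u)\|\le\tfrac12\qquad\text{whenever }x\in\mathcal X,\ \|u-u^*\|\le1 .
\end{equation}
\end{lemma}

\begin{proofof}{Lemma \ref{lm:principal}}
By (R2) at $\zeta=1$, zero is a regular value of $x-f(x,u)$, so $\M$ is a manifold. The projection is proper because $\M$ is closed and $\mathcal X$ is compact. By (R1) there is $e$ such that $Be$ has no zero entry, and \eqref{eq:contr} holds when $u^*$ is a large multiple of $e$.

Then $f(\cdot,u^*)$ has exactly one fixed point $x^*$, and $I-\partial_xf$ is invertible there. So $u^*$ is a regular value of the projection with a single preimage. The degree is odd on the component of this preimage and even on every other component. A map of odd degree is onto.
\end{proofof}

We call $\M_0$ the \emph{principal component}. The reset will travel slowly along it to $(x^*,u^*)$ and back. With one input, the route may have to pass through equilibria that are not stabilizable. The following shadowing lemma allows this, because it uses a noncausal inverse.

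\begin{lemma}\label{lm:shadow}
Let Assumption~\ref{as:smooth} and (R2) hold, and let $s\mapsto(\bar x(s),\bar u(s))$, $s\in[0,1]$, be a smooth path in $\M$. For every $\eta>0$ there is $h>0$ with the following property. For each sequence $(s_t)_{t\in\mathbb Z}$ in $[0,1]$ with $|s_{t+1}-s_t|\le h$, there is a solution of \eqref{eq:bias} on $\mathbb Z$ with
\[
\|(x_t,u_t)-(\bar x(s_t),\bar u(s_t))\|\le\eta\qquad\text{for all }t .
\]
This solution depends continuously on $(s_t)$ in the supremum norm, and the difference is zero when $(s_t)$ is constant.
\end{lemma}

\begin{proofof}{Lemma \ref{lm:shadow}}
Let $\Gamma_s\in\R^{n\times(n+m)}$ be the Jacobian of $f$ along the path, and put $Q_s(\zeta)=\zeta[I\ 0]-\Gamma_s$. By (R2), $Q_s$ has full row rank on the unit circle. Its right inverse $Q_s^*(Q_sQ_s^*)^{-1}$ is smooth in $(s,\zeta)$ there. Expand it as $\sum_{k\in\mathbb Z}R_{s,k}\zeta^{-k}$. The coefficients are real, they and their $s$-derivatives are bounded by $c(1+|k|)^{-3}$, and
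\[
[I\ 0]R_{s,k+1}-\Gamma_sR_{s,k}=\begin{cases}I,&k=0,\\0,&k\ne0.\end{cases}
\]
For $g\in\ell^\infty(\mathbb Z,\R^n)$, define
\[
(x_t,u_t)=(\bar x(s_t),\bar u(s_t))+\sum_kR_{s_k,t-k}\,g_k,\qquad \mathcal E(g)_t=x_{t+1}-f(x_t,u_t).
\]
Then $\|\mathcal E(0)\|_\infty\le ch$, and
\[
(\mathcal E'(0)g)_t=g_t+\sum_k(\Gamma_{s_k}-\Gamma_{s_t})R_{s_k,t-k}\,g_k .
\]
We have $\|\Gamma_{s_k}-\Gamma_{s_t}\|\le ch|t-k|$, and $f$ has bounded second derivatives on bounded sets. Hence $\|\mathcal E'(g)-I\|\le c(h+\|g\|_\infty)$ for $\|g\|_\infty\le1$, with $c$ independent of $(s_t)$.

For small $h$, the map $g\mapsto g-\mathcal E(g)$ is therefore a contraction of a fixed small ball, with factor $1/2$. Its fixed point has norm at most $2\|\mathcal E(0)\|_\infty$ and gives the required solution. The map depends continuously on $(s_t)$, so its fixed point does too. For a constant sequence, $\mathcal E(0)=0$ and the fixed point is $0$.
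\end{proofof}

\begin{proposition}\label{pr:branch}
Let Assumption~\ref{as:smooth} hold and let the weights be regular. Then every stabilizable equilibrium in $\M_0$ is resettable.
\end{proposition}

\begin{proofof}{Proposition \ref{pr:branch}}
Translate the equilibrium to the origin, translating $\mathcal X$, $\M_0$ and $(x^*,u^*)$ accordingly. Let $F+GK$ be Schur. In an adapted norm, there is a closed ball $\mathcal B$ around $0$ that the maps $x\mapsto f(x,Kx+v)$ contract uniformly into itself, for all sufficiently small $v$. Choose $\eta<\min(1,\varepsilon/2)$ so small that $\|(x,u)\|\le\eta$ implies that $x\in\mathcal B$ and that $v=u-Kx$ is small in this sense.

Join the origin ($s=0$) to $(x^*,u^*)$ ($s=1$) by a smooth path in $\M_0$. Take $h$ from Lemma~\ref{lm:shadow} and an integer $T\ge1/h$. Let $L\ge1$ be a Lipschitz constant of $f$ with respect to $x$, and choose $T_1$ with $L^T2^{-T_1}\operatorname{diam}\mathcal X\le\eta$.

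Put $T_2=2T+T_1$. Let $\phi_t$ equal $0$ outside $(0,T_2)$ and $1$ on $[T,T+T_1]$, with linear interpolation in between. Apply Lemma~\ref{lm:shadow} to $s_t=\tau\phi_t$. This gives solutions $(x^\tau_t,u^\tau_t)$ that are continuous in $\tau$, vanish for $\tau=0$, and have norm at most $\eta$ for $t\le0$ and for $t\ge T_2$.

For $T_0\ge1$, define a word $w^\tau$ on the times $-T_0\le t<T_2$, together with its response $\tilde x$ from $\tilde x_{-T_0}=0$, by
\[
w_t^\tau=u_t^\tau+K(\tilde x_t-x_t^\tau)\quad(t<0),\qquad w_t^\tau=u_t^\tau\quad(t\ge0).
\]
The word is continuous in $\tau$, and $w^0=0$. Contraction on $\mathcal B$ shows that $\tilde x_0-x_0^\tau\to0$ as $T_0\to\infty$, uniformly in $\tau$. Choose $T_0$ so that $L^{T_2}\|\tilde x_0-x_0^\tau\|\le\eta$. Then $\|\Phi(0,w^\tau)\|\le2\eta$, which gives \eqref{eq:reset1}.

Finally, apply the fixed word $w^1$ to any initial state $x$. At time $T$, both this solution and $x^1_T$ lie in $\mathcal X$. By \eqref{eq:contr}, each of the next $T_1$ steps at least halves their distance. The last $T$ steps multiply it by at most $L^T$. Thus $\|\Phi(x,w^1)\|\le2\eta$, which gives \eqref{eq:reset2}.
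\end{proofof}

\section{Controller design}\label{sec:design}

\subsection{Global extension of a local gain}

Either reset construction can be combined with a local gain, for instance one computed from the regional LMIs of \citet{labella}.

\begin{lemma}\label{lm:patch}
Let Assumption~\ref{as:sig} hold, let $\bar A$ and $F+GK$ be Schur, and let the origin be resettable. Then some smooth periodic law, with $k_j(p,x)=Kx$ near $(0,0)$ for all $j$, globally exponentially stabilizes the origin. Under this law, the perturbed plant $x_{t+1}=f(x_t,u_t)+d_t$ satisfies
\begin{equation}\label{eq:iss}
\|x_t\|\le c\lambda^t\|x_0\|+c\sum_{s<t}\lambda^{t-1-s}\|d_s\|
\end{equation}
for some $c$ and $\lambda\in(0,1)$, all initial states and all disturbances.
\end{lemma}

\begin{proofof}{Lemma \ref{lm:patch}}
Let $\omega$ be a smooth, compactly supported function equal to $1$ near $0$, and set
\[
\kappa(x)=K_\infty x+\omega(x)(K-K_\infty)x .
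\]
The map $f(x,\kappa(x))$ differs from $\bar Ax$ by a bounded function, and it equals $(F+GK)x+o(\|x\|)$ near $0$. So there are $c_1,\varepsilon_0>0$ and $\mu\in(0,1)$ such that its iterates satisfy
\begin{equation}\label{eq:phase2}
\|x_j\|\le c_1\mu^j\|x_0\|+c_1\quad\text{for all }x_0,\qquad
\|x_j\|\le c_1\mu^j\|x_0\|\quad\text{if }\|x_0\|\le\varepsilon_0 .
\end{equation}
Put $R=4c_1$ and $\varepsilon=\varepsilon_0/(1+R)$. Take a smooth path $w^\tau$ satisfying \eqref{eq:reset}, with words of length $N_1$.

Consider the laws
\begin{equation}\label{eq:phase1}
u_j=Kx_j+\alpha(K_\infty-K)x_j+w_j^\tau,\qquad 0\le j<N_1,
\end{equation}
with $(\alpha,\tau)$ in the compact set $([0,1]\times\{0\})\cup(\{1\}\times[0,1])$. From $x_0=0$, each of them ends at a state of norm less than $\varepsilon$. By compactness, there is $\delta>0$ such that the same holds whenever $\|x_0\|\le3\delta$.

Choose smooth functions $\alpha(p),\tau(p)\in[0,1]$ as follows. The first is $0$ for $\|p\|\le\delta$ and $1$ for $\|p\|\ge2\delta$. The second is $0$ for $\|p\|\le2\delta$ and $1$ for $\|p\|\ge3\delta$. For $j<N_1$, let $k_j(p,x)$ be the law \eqref{eq:phase1} with parameters $\alpha(p)$ and $\tau(p)$.

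Let $p'$ be the state after these $N_1$ steps when the period starts at $p$. If $\|p\|\le R$, then $\|p'\|\le\varepsilon_0$. This follows from the choice of $\delta$ when $\|p\|\le3\delta$, and from \eqref{eq:reset2} otherwise. Moreover, $w^{\tau(p)}$ is bounded and vanishes near $p=0$, so $\|k_j(p,x)\|\le c(\|p\|+\|x\|)$. Since $f$ is Lipschitz and $f(0,0)=0$, there is $c_2$ with $\|p'\|\le c_2\|p\|$ for all $p$.

Choose $N_2$ with $c_1c_2\mu^{N_2}\le1/4$. Put $N=N_1+N_2$ and $k_j(p,x)=\kappa(x)$ for $N_1\le j<N$. By \eqref{eq:phase2}, the state at the end of the period has norm at most $\|p\|/4$ if $\|p\|\le R$, and at most $\|p\|/4+c_1\le\|p\|/2$ otherwise. Within the period, states and inputs are bounded by $c\|p\|$. This proves \eqref{eq:exp}.

For fixed $p$, each map $x\mapsto f(x,k_j(p,x))$ is globally Lipschitz, with a constant independent of $p$. Within a period, disturbances therefore change the state by at most $c$ times the sum of the norms of those already applied in that period. Together with the halving of the norm over each period, this gives \eqref{eq:iss}.
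\end{proofof}

The main result follows.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:sig} and~\ref{as:reach} hold and let $\sigma$ be odd. The following are equivalent for \eqref{eq:plant}.
\begin{enumerate}
\item[(i)] The pairs $(F,G)$ and $(A_\circ,B_u)$ are each stabilizable.
\item[(ii)] There are $c$ and $\lambda\in(0,1)$ such that every initial state admits an input satisfying \eqref{eq:exp}.
\item[(iii)] Some smooth periodic law globally exponentially stabilizes the origin.
\end{enumerate}
In that case, for any $K$ with $F+GK$ Schur, the law can be chosen to equal $u=Kx$ near the origin and to satisfy \eqref{eq:iss}.
\end{theorem}

\begin{proofof}{Theorem \ref{th:main}}
Clearly (iii) implies (ii), and (ii) implies (i) by Lemma~\ref{lm:nec}. Under (i), Proposition~\ref{pr:odd} and Lemma~\ref{lm:patch} give (iii) and the last assertion.
\end{proofof}

The global LMI of \citet[Lemma~2]{labella} needs a common gain and a common Lyapunov function for the two pairs in (i). Under the assumptions of Theorem~\ref{th:main}, neither is required for a global controller to exist.

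\begin{remark}\upshape
Suppose that an observer produces estimates $\hat x_t$ whose error decays exponentially for every input. As $f$ is Lipschitz, $\hat x_{t+1}=f(\hat x_t,u_t)+d_t$ with $d_t$ decaying exponentially. By \eqref{eq:iss}, the law evaluated at $\hat x$ still gives exponential convergence from every initial state.
\end{remark}

\subsection{Integral action}

Consider next the plant with an integrator that the controller may neither reset nor modify:
\begin{equation}\label{eq:int}
x^+=f(x,u),\qquad \xi^+=\xi-C_{\rm m}x .
\end{equation}
Its linearization is
\begin{equation}\label{eq:aug}
\left(\begin{bmatrix}F&0\\-C_{\rm m}&I\end{bmatrix},\ \begin{bmatrix}G\\0\end{bmatrix}\right).
\end{equation}
For an ESN the increments of $\xi$ are bounded after the first step, so global exponential stability is impossible. Global asymptotic stability can still be achieved. The proof adds a saturated low-gain term in forwarding coordinates, as in \citet{mazenc}.

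\begin{theorem}\label{th:int}
Let Assumption~\ref{as:sig} hold, let $\bar A$ be Schur, and let the origin of \eqref{eq:plant} be resettable. Some smooth periodic law in $(x,\xi)$ makes the origin of \eqref{eq:int} GAS and LES if and only if \eqref{eq:aug} is stabilizable.

If \eqref{eq:aug} is stabilizable and $\sigma$ is $C^1$ near $0$, the law can also be chosen offset-free. That is, for all sufficiently small constants $d$ and $r$, every closed-loop solution of $x^+=f(x,u)+d$, $\xi^+=\xi+r-C_{\rm m}x$ converges, and $C_{\rm m}x_t\to r$.
\end{theorem}

\begin{proofof}{Theorem \ref{th:int}}
Necessity is Lemma~\ref{lm:nec} applied to \eqref{eq:int}. Conversely, let \eqref{eq:aug} be stabilizable. Then $A=F+GK$ is Schur for some $K$. Put $\Pi=C_{\rm m}(I-A)^{-1}$ and $P=\Pi G$. The Hautus test for \eqref{eq:aug} at $\zeta=1$ shows that $P$ has a right inverse $P^\dagger$. With $k_j$ from Lemma~\ref{lm:patch} and $\gamma\in(0,1]$, define
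\[
\chi=\xi-\Pi x,\qquad v=\frac{\gamma\chi}{\sqrt{1+\|\chi\|^2}},\qquad u_t=k_j(x_{t-j},x_t)+P^\dagger v_t .
\]
The added term acts on the plant as a disturbance of size at most $c\gamma$. By \eqref{eq:iss}, every solution eventually satisfies $\|x_t\|\le c\gamma$, with $c$ independent of $\gamma$. For small $\gamma$, the law thus eventually reduces to $u=Kx+P^\dagger v$. Since $C_{\rm m}+\Pi A=\Pi$, from then on
\[
x^+=Ax+GP^\dagger v+o(\|x\|+\|v\|),\qquad \chi^+=\chi-v+o(\|x\|+\|v\|).
\]
Take a norm $|\cdot|$ adapted to $A$ with factor $\mu$, scaled so that $|GP^\dagger v|\le\|v\|/2$ for all $v$. Let $V=\|\chi\|+|x|$. As $\|\chi-v\|=\|\chi\|-\|v\|$, we obtain
\begin{equation}\label{eq:V}
V^+\le V-\tfrac14\|v\|-\tfrac12(1-\mu)|x|
\end{equation}
whenever $\|x\|+\|v\|$ is below a threshold independent of $\gamma$.

Fix $\gamma$ small enough that \eqref{eq:V} eventually holds along every solution. Then $x_t\to0$ and $v_t\to0$, hence $\xi_t\to0$. On a small sublevel set of $V$, inequality \eqref{eq:V} holds from time $0$ and $\|v\|\ge\gamma\|\chi\|/2$. So $V$ decays geometrically there, and the origin is LES and GAS.

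If $\sigma$ is $C^1$ near $0$, the closed loop near the origin is a time-invariant $C^1$ map with Schur Jacobian. It contracts a small closed ball of an adapted norm into itself, and still does so for small $(d,r)$. For small $d$, the ultimate bound on $x$ obtained above remains small enough for \eqref{eq:V} to hold, with an additional term $c(\|d\|+\|r\|)$. Outside the ball, the decrement in \eqref{eq:V} is bounded away from zero. For small $(d,r)$, every solution therefore enters the ball after the law has reduced to its local form, and converges to the fixed point. There the integrator equation gives $C_{\rm m}x=r$.
\end{proofof}

\begin{corollary}\label{cor:esn}
The following hold, with smooth periodic laws as controllers.
\begin{enumerate}
\item[(a)] Consider \eqref{eq:esn} under Assumption~\ref{as:sig}, with $\sigma$ odd, $W$ arbitrary and no zero row in $B$. The origin is globally exponentially stabilizable if and only if $(F,G)$ is stabilizable. With the integrator, it can be made GAS and LES if and only if \eqref{eq:aug} is stabilizable.
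\item[(b)] Consider \eqref{eq:bias} under Assumption~\ref{as:smooth}, with regular weights. Every stabilizable equilibrium in $\M_0$ is globally exponentially stabilizable. For every $C_{\rm m}$ and almost every setpoint $r$ in $\{C_{\rm m}x:(x,u)\in\M_0\}$, the plant with the integrator $\xi^+=\xi+r-C_{\rm m}x$ has an equilibrium that can be made GAS and LES.
\end{enumerate}
\end{corollary}

\begin{proofof}{Corollary \ref{cor:esn}}
Part (a) follows from Proposition~\ref{pr:odd} and Theorems~\ref{th:main} and~\ref{th:int}. The first claim of (b) follows from Proposition~\ref{pr:branch} and Lemma~\ref{lm:patch}.

By Sard's theorem and (R3), almost every $r$ is a regular value of $C_{\rm m}x$ on $\M_0$ and is attained only at controllable equilibria. At such an equilibrium, $\left[\begin{smallmatrix}F-I&G\\C_{\rm m}&0\end{smallmatrix}\right]$ has full row rank, so \eqref{eq:aug} is controllable. Proposition~\ref{pr:branch} and Theorem~\ref{th:int} then apply.
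\end{proofof}

The sector-narrowing condition of \citet[Lemma~6]{labella} is feasible for some gain exactly when the linearization is stabilizable. For the ESNs in (a), feasibility of that regional design thus guarantees that a global controller exists. In (b), with one input and one output, the set of setpoints includes every value strictly between the two saturated outputs $\lim_{u\to\pm\infty}C_{\rm m}\sigma(Bu)$. Indeed, $\M_0$ is connected and contains an equilibrium for every $u$.

\subsection{Time-invariant controllers}

With two or more inputs and regular weights, the clock can be removed. Consider controllers
\begin{equation}\label{eq:ti}
s^+=g(x,s),\qquad u=k(x,s),\qquad s\in\R^q,
\end{equation}
where $g$ and $k$ are smooth and $g$ is bounded. Such a controller \emph{globally stabilizes} $(x^\circ,u^\circ)\in\M$ if the closed loop has a GAS and LES equilibrium $(x^\circ,s^\circ)$ with $k(x^\circ,s^\circ)=u^\circ$.

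\begin{theorem}\label{th:ti}
Consider \eqref{eq:bias} under Assumption~\ref{as:smooth}, with regular weights and $m\ge2$. An equilibrium can be globally stabilized by a controller \eqref{eq:ti} if and only if it is stabilizable and belongs to $\M_0$. In that case, $q=1$ suffices. The two conditions are also necessary when $m=1$.
\end{theorem}

\begin{proofof}{Theorem \ref{th:ti}}
\emph{Necessity.} Stabilizability follows from Lemma~\ref{lm:nec}. Let $\M'$ be the component of the equilibrium, and define on $\M'\times\R^q$
\[
\Psi(x,u,s)=\big(u-k(x,g(x,s)),\ s-g(x,s)\big).
\]
Since $x$ and $g$ are bounded, $\Psi$ differs from the proper map $(x,u,s)\mapsto(u,s)$ by a bounded function. The two maps are therefore properly homotopic.

Zeros of $\Psi$ are closed-loop equilibria, so there is exactly one. A nonzero tangent vector in the kernel of $\Psi'$ at that point would give an eigenvector of the closed-loop Jacobian with eigenvalue $1$, contradicting LES. Hence $\Psi$ has odd degree, and so does the projection $(x,u)\mapsto u$ on $\M'$. By Lemma~\ref{lm:principal}, $\M'=\M_0$.

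\emph{Sufficiency.} The equilibria that are not stabilizable form a closed set, which is countable by (R3). Removing it leaves $\M_0$ connected, since $m\ge2$. The point $(x^*,u^*)$ is stabilizable by \eqref{eq:contr}. So there is a smooth path $(\bar x(s),\bar u(s))$, $s\in\R$, of stabilizable equilibria that equals the target for $s\le-1/4$ and $(x^*,u^*)$ for $s\ge1/4$.

Let $(F_s,G_s)$ be the linearizations. For each $s$, the condition
\[
\begin{bmatrix}S&(F_sS+G_sJ)^\top\\F_sS+G_sJ&S\end{bmatrix}\succ0
\]
is feasible and convex in $(S,J)$, and it is open in $s$. For $s\ge1/4$ it is feasible with $J=0$. A partition of unity gives smooth solutions $S(s),J(s)$ that are constant on $s\le-1/2$ and on $s\ge1/2$, with $J=0$ on the latter. Put
\begin{align*}
k(x,s)&=\bar u(s)+J(s)S(s)^{-1}(x-\bar x(s)),\\
V(x,s)&=(x-\bar x(s))^\top S(s)^{-1}(x-\bar x(s)).
\end{align*}
By compactness, there are $\rho>0$ and $\mu\in(0,1)$ such that $V(x^+,s)\le\mu V(x,s)$ whenever $V(x,s)\le\rho$.

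Let $\theta:\R\to[-1,1]$ be smooth, equal to $-1$ below $\rho/2$ and to $1$ above $\rho$. Let $\varphi$ be smooth and bounded, with $|\varphi(s)|\le|s|$ and $\varphi(s)=s$ on $[-2,2]$. For $h\in(0,1)$, define
\[
s^+=(1-h)\varphi(s)+h\,\theta(V(x,s)).
\]
The reference thus moves towards the target while the state is close to it, and retreats towards saturation otherwise.

Every solution eventually satisfies $|s|\le2$ for all later times, and then $|s^+-s|\le3h$. Consider only these times. Since $x^+\in\mathcal X$, we have $V^+\le\mu V+ch$ whenever $V\le\rho$, with $c$ independent of $h$. Fix $h$ with $ch<(1-\mu)\rho/2$.

Suppose that $V>\rho$ at all these times. Then $s\to1$, and the input is eventually equal to $u^*$. By \eqref{eq:contr}, $x\to x^*$ and $V\to0$, a contradiction. Hence $V\le\rho$ at some time. This inequality persists, and eventually $V<\rho/2$ for all later times. Then $s\to-1$, the reference is eventually the target, and $V$ decays geometrically. At the resulting equilibrium, the closed-loop Jacobian is block diagonal, with a Schur block for $x$ and the entry $1-h$ for $s$. The equilibrium is therefore LES and GAS.
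\end{proofof}

\section{Examples}\label{sec:examples}

\paragraph{An ESN that no linear gain stabilizes globally.}
Take \eqref{eq:esn} with $\sigma=\sat$, $W=\operatorname{diag}(3,4)$ and $B=[1\ 1]^\top$. If $W+BK$ is Schur, its trace is less than $2$, so $K_1+K_2<-5$. The feedback $u=Kx$ then exchanges the states $(1,1)$ and $(-1,-1)$. Yet $(W,B)$ is controllable, so Theorem~\ref{th:main} applies. The word $(5,-19/4,3)$ illustrates Corollary~\ref{cor:null}, since it acts as
\[
[-1,1]^2\ \longrightarrow\ (1,1)\ \longrightarrow\ (-1,-3/4)\ \longrightarrow\ (0,0).
\]

\paragraph{Continuous static feedback is not enough.}
The plant $x^+=2x+\psi(u)$, with $\psi(u)=u-2\sat(u)$, has $(A_\circ,B_u)=(2,1)$ and $(F,G)=(2,-1)$, so Theorem~\ref{th:main} applies. Suppose that a continuous law $u=\kappa(x)$ made the origin globally attractive. Then $x^+-x$ has constant sign on each open half-line, and this sign must be opposite to that of $x$. Thus $\psi(\kappa(x))<-x$ for $x>0$.

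The set where $\psi<0$ is $(-\infty,-2)\cup(0,2)$, and $\psi$ is bounded on the second interval. Continuity forces $\kappa(x)<-2$ for all $x>0$. In the same way $\kappa(x)>2$ for all $x<0$, which contradicts continuity at $0$.

\paragraph{Assumption~\ref{as:reach} cannot be omitted.}
For $x^+=3\sat(x)+\sat(u)$, both pairs are stabilizable, but $[1,\infty)$ is invariant under every input. No other decidable condition can characterize property (ii) of Theorem~\ref{th:main} over the whole class either. Without inputs, (ii) for $x^+=\sat(Wx)$ is equivalent to GAS, because the map is linear near the origin and has compact range. For rational $W$, this is undecidable \citep{blondel}.

\paragraph{Oddness cannot be omitted.}
Let $\sigma(y)=\max(-1/2,\min(y,1))$ and
\[
x^+=4\sigma(x+u)+4\sigma(x-u)+\sigma(u).
\]
Assumptions~\ref{as:sig} and~\ref{as:reach} hold, and the pairs $(8,1)$ and $(0,0)$ are stabilizable. For $x\ge1$, one of $x\pm u$ is at least $1$, so $x^+\ge3/2$ for every input.

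\paragraph{Nonprincipal components occur.}
In \eqref{eq:bias}, take $\sigma=\tanh$, $W=2I_2$, $B=[1\ 1]^\top$ and $b=[\beta\ 0]^\top$. With $\phi(y)=y-2\tanh y$, the equilibria correspond to the level set $\phi(y_1)-\phi(y_2)=\beta$. The left-hand side has a nondegenerate local maximum. For $\beta$ slightly below that value, the level set contains a regular closed curve. This component is compact, hence not principal, and it persists under small changes of the weights.

\section{Conclusions}\label{sec:concl}

For RNNs with odd sigmoids, no biases, and an unconstrained input that reaches every neuron, global exponential stabilizability reduces to two linear stabilizability tests. For ESNs in this class, the test that decides regional design also decides global design, with or without an integrator. For generic ESNs with biases and smooth sigmoids, the principal component of the equilibrium manifold takes the place of symmetry.

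These are existence results for the model. We have not bounded the input amplitude or the transient gain, and the reset may drive a learned model outside the range of its training data. Regional designs therefore keep their role under input constraints. Two questions remain open: whether the sufficiency part of Theorem~\ref{th:ti} holds with one input, and how to treat uncontrollable unit-circle modes of $(A_\circ,B_u)$ other than output integrators.

\end{document}
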